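\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tA}{\mathcal{A}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
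\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\Mr}{\mathcal{M}_{\leq\vr}}
\newcommand{\Mq}{\mathcal{M}_{\leq\vq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HO}{\mathrm{H}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ranktc}{\rank_{\mathrm{tc}}}

\title{A short convergence proof for first-order methods\\ on bounded-rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Peng, and Yuan introduced two first-order methods, GRAP-R and rfGRAP-R, on tensors of bounded Tucker rank, and showed that all their accumulation points are stationary. We give one short, self-contained proof for both methods. The search directions are compared with an explicit stationarity measure that involves only the modes of full rank, and that is continuous as long as the set of these modes does not change. This removes the parametrization of the tangent cone, the metric projection onto it, and the case analysis on the rank of the limit. The proof needs only a continuously differentiable objective. It also shows that the number of lower-rank candidates per iteration can be reduced from exponential to linear in the order of the tensor.
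\end{abstract}

\section{Introduction}
Let $f$ be a continuously differentiable function on $\E:=\mathbb{R}^{n_1\times\cdots\times n_d}$, and let $\vr=(r_1,\dots,r_d)$ be a tuple of integers with $1\leq r_k\leq n_k$. This paper deals with the problem
\begin{equation}\label{eq:P}
  \min_{\tX}\ f(\tX)\qquad\mathrm{s.\,t.}\quad
  \tX\in\Mr:=\{\tX\in\E:\ranktc(\tX)\leq\vr\},
\end{equation}
where $\ranktc$ is the Tucker rank and tuples are compared entrywise.

A tensor $\tW$ is \emph{tangent} to $\Mr$ at $\tX\in\Mr$ if $\tW=\lim_i(\tY_i-\tX)/t_i$ for some $\tY_i\in\Mr$ and $t_i\downarrow0$. The point $\tX$ is (Bouligand) \emph{stationary} if $\langle\nabla f(\tX),\tW\rangle\geq0$ for every tangent $\tW$, that is, if the projection of $-\nabla f(\tX)$ onto the tangent cone vanishes. This projection can tend to zero along a sequence whose limit is not stationary. Levin, Kileel, and Boumal~\cite{LKB} called such an event an \emph{apocalypse}, and left open how to avoid it on bounded-rank tensors. Gao, Peng, and Yuan~\cite{GPY} answered with the gradient-related approximate projection method with rank decrease (GRAP-R) and its retraction-free variant (rfGRAP-R). Our purpose is to simplify the proof of their convergence theorems.

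\paragraph{Related work and motivation}
For matrices, Schneider and Uschmajew~\cite{SU} studied line searches along tangent directions, with and without retraction. Olikier, Gallivan, and Absil~\cite{OGA} and Olikier and Absil~\cite{OA23,OA24} made these methods apocalypse-free by also starting line searches from truncations of the iterate. They prove a uniform decrease of $f$ near each non-stationary point, and treat full-rank and rank-deficient points separately. The abstract version in~\cite{OGA23} assumes a chain of strata, whereas Tucker ranks are only partially ordered. On an arbitrary closed set, projected gradient descent accumulates at stationary points~\cite{OW}, and so do hybrid methods that fall back on it~\cite{YL}. These results use exact projections onto the feasible set, and do not cover the two methods considered here.

For tensors, tangent cones and optimality conditions are studied in~\cite{Kutschan,LQ,GPY25,YGY}. The only convergence proof for GRAP-R and rfGRAP-R that we know of is the original one in~\cite[\S\S3--5]{GPY}. It has three layers.
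\begin{enumerate}
  \item The tangent cone and the metric projection onto it are parametrized, following~\cite{GPY25}. Each search direction is compared with this projection through an angle condition.
  \item An explicit stepsize bound is derived for each method from a Lipschitz constant of $\nabla f$. For GRAP-R it also requires a quantitative curvature estimate and the quasi-optimality of the higher-order singular value decomposition (HOSVD).
  \item The metric projection is bounded from below near a non-stationary point, and explicit neighborhoods are constructed. This takes three cases for GRAP-R and two more for rfGRAP-R. The hardest points are those with both full-rank and rank-deficient modes.
\end{enumerate}
The metric projection is the solution of a nonconvex problem, and neither method ever computes it. This suggests leaving it out of the analysis as well.

\paragraph{Contribution}
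We replace the metric projection by a sum of squares $\mu$, defined in~\eqref{eq:mu}, whose projectors depend only on the full-rank modes. Three properties of $\mu$ are checked in a few lines each: its zeros are stationary; it is continuous while the set of full-rank modes is fixed; and, up to a constant, it bounds from below the rate of descent along either direction. Near any point, both methods generate a candidate with the same full-rank modes as that point. One limiting argument therefore covers both methods and all ranks, and the first and third layers are no longer needed. The second layer shrinks to a first-order expansion.

Theorem~\ref{thm:main} contains both convergence theorems of~\cite[\S4.3 and \S5.3]{GPY}, for the same algorithms, without assuming that $\nabla f$ is locally Lipschitz. Apart from calculus, its proof uses only the three matrix facts in section~\ref{sec:matrix}. As a by-product, $1+\sum_kr_k$ candidates per iteration suffice for GRAP-R, and $d+1$ for rfGRAP-R.

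Several ideas are inherited. Comparing the next iterate with one well-chosen truncation is the strategy of~\cite{OGA,OA23}, also followed in~\cite{GPY}. The equations $\mu=0$ are the optimality conditions of~\cite[\S3.1]{GPY}. The singular vector estimate in Lemma~\ref{lem:slope} and the curve in Lemma~\ref{lem:armijo} are adapted from~\cite[Lemmas~3.2 and~4.1]{GPY}. Analyzing the Armijo rule without a Lipschitz constant is classical; see~\cite[\S4.3]{AMS}. Everything we use from these sources is proved below.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mu} defines $\mu$ and relates it to the search directions. Section~\ref{sec:methods} states the methods and proves their convergence, and section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Tucker tensor varieties}\label{sec:prelim}
This section collects what we need about matrices and tensors. All norms are Frobenius norms, and all projectors are orthogonal.

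\subsection{Notation and facts for matrices}\label{sec:matrix}
For a matrix $\mX$, let $\sigma_1(\mX)$ be its largest singular value and $\rank_\Delta\mX$ the number of its singular values greater than $\Delta\geq0$. With $\mX^\dagger$ the Moore--Penrose inverse, $\mX\mX^\dagger$ and $\mX^\dagger\mX$ are the projectors onto the column and row spaces. We use the following facts; see~\cite{GVL} for the first two and~\cite{Stewart} for the third.
\begin{itemize}
  \item[(M1)] Singular values are continuous. In particular, if $\mX_j\to\mX$ and $\Delta>0$, then $\rank_\Delta\mX_j\leq\rank\mX\leq\rank\mX_j$ for large $j$.
  \item[(M2)] Multiplying a matrix on the left by the projector onto $q$ leading left singular vectors gives a nearest matrix of rank at most $q$.
  \item[(M3)] If $\mX_j\to\mX$ and $\rank\mX_j=\rank\mX$ for large $j$, then $\mX_j^\dagger\to\mX^\dagger$.
\end{itemize}

\subsection{Tensors and truncation}
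The mode-$k$ unfolding $\mX_{(k)}$ of $\tX\in\E$ is the matrix with $n_k$ rows whose columns are the mode-$k$ fibers of $\tX$, and $\ranktc(\tX):=(\rank\mX_{(k)})_{k=1}^d$. By (M1), $\Mr$ is closed. The mode-$k$ product with a matrix $\mC$ is defined by $(\tX\times_k\mC)_{(k)}=\mC\mX_{(k)}$. It multiplies the other unfoldings on the right, so it increases no entry of the Tucker rank. Products in different modes commute. Hence, multiplying by projectors in several different modes defines a projector on $\E$.

Given integers $0\leq q_k\leq n_k$, the truncated HOSVD $\HO_\vq(\tA)$ is obtained from $\tA$ by applying the truncation in (M2), with rank $q_k$, to the mode-$k$ unfolding of the current tensor for $k=1,\dots,d$ in turn. Here and below, ties may be broken arbitrarily.

\begin{lemma}\label{lem:ho}
For $\tA\in\E$ and $\tY\in\Mq$, we have $\HO_\vq(\tA)\in\Mq$ and $\|\HO_\vq(\tA)-\tY\|\leq2^d\|\tA-\tY\|$. In particular, $\HO_\vq(\tY)=\tY$.
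\end{lemma}
\begin{proof}
The $k$th truncation $\tB\mapsto\tB'$ is a mode-$k$ product. It makes the mode-$k$ rank at most $q_k$ and raises no other rank. Since $\rank\mY_{(k)}\leq q_k$, (M2) gives $\|\tB'-\tB\|\leq\|\tY-\tB\|$, and thus $\|\tB'-\tY\|\leq2\|\tB-\tY\|$.
\end{proof}

\section{Stationarity measure and approximate projections}\label{sec:mu}
In this section, we fix $\tX\in\Mr$ and write $\tA:=-\nabla f(\tX)$. The set of full-rank modes and the column projectors are denoted by
\[
  J=J(\tX):=\{k:\rank\mX_{(k)}=r_k\},\qquad
  \mP_k=\mP_k(\tX):=\mX_{(k)}^{}\mX_{(k)}^\dagger .
\]
Note that $\tX\times_k\mP_k=\tX$ for every $k$.

\subsection{Stationarity measure and optimality conditions}
For $k=1,\dots,d$ and a projector $\mS$ on $\mathbb{R}^{n_k}$, let
\begin{equation}\label{eq:Pi}
  \Pi_k^{\mS}\tW:=\tX\times_k\big((\mI-\mS)\mW_{(k)}^{}\mX_{(k)}^\dagger\big),\qquad\tW\in\E.
\end{equation}
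The mode-$k$ unfolding of this tensor is $(\mI-\mS)\mW_{(k)}^{}\mX_{(k)}^\dagger\mX_{(k)}^{}$, so $\Pi_k^{\mS}$ is a projector on $\E$. Put $\Pi_k:=\Pi_k^{\mP_k}$ and $\Pi_0\tW:=\tW\times_{k\in J}\mP_k$, where $\Pi_0$ is the identity if $J$ is empty. We define
\begin{equation}\label{eq:mu}
  \mu(\tX):=\|\Pi_0\tA\|^2+\sum_{k\in J}\|\Pi_k\tA\|^2 .
\end{equation}

\begin{proposition}\label{prop:mu}
\textup{(i)} If $\mu(\tX)=0$, then $\tX$ is stationary.
\textup{(ii)} If $\tZ_j\to\tX$ in $\Mr$ and $J(\tZ_j)=J(\tX)$ for all $j$, then $\mu(\tZ_j)\to\mu(\tX)$.
\end{proposition}
\begin{proof}
(i) Let $\tW=\lim_i(\tY_i-\tX)/t_i$ be tangent at $\tX$, and let $k\in J$. By (M1), $(\tY_i)_{(k)}$ has rank $r_k$ for large $i$, so $\mP_k(\tY_i)\to\mP_k$ by (M3). Divide the identity
\[
  \big(\mI-\mP_k(\tY_i)\big)\,(\tY_i-\tX)_{(k)}\,\big(\mI-\mX_{(k)}^\dagger\mX_{(k)}^{}\big)=0
\]
by $t_i$ and pass to the limit. We get $(\mI-\mP_k)\mW_{(k)}=(\mI-\mP_k)\mW_{(k)}^{}\mX_{(k)}^\dagger\mX_{(k)}^{}$, that is,
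\[
  \tW\times_k\mP_k=\tW-\Pi_k\tW\qquad\text{for }k\in J.
\]
The tensor $\Pi_k\tW$ has the form $\tX\times_k\mC$, so it is unchanged by $\times_l\mP_l$ for $l\neq k$. Applying the products $\times_k\mP_k$, $k\in J$, to $\tW$ one after another therefore gives
\[
  \Pi_0\tW=\tW-\sum_{k\in J}\Pi_k\tW .
\]
As projectors are self-adjoint, $\langle\tA,\tW\rangle=\langle\Pi_0\tA,\tW\rangle+\sum_{k\in J}\langle\Pi_k\tA,\tW\rangle=0$.

(ii) Formula~\eqref{eq:mu} contains pseudoinverses only for $k\in J$. In these modes the rank equals $r_k$ along the sequence and at the limit, so (M3) and the continuity of $\nabla f$ apply.
\end{proof}

\subsection{Approximate projections}
The search directions of~\cite[\S3.2]{GPY} use projectors $\mS_k$ of rank $r_k$, chosen as follows. Set $\mS_k=\mP_k$ for $k\in J$, and start from $\tB=\Pi_0\tA$. For each $k\notin J$ in turn, let the range of $\mS_k$ contain the column space of $\mX_{(k)}$ and $r_k-\rank\mX_{(k)}\geq1$ leading left singular vectors of $\mB_{(k)}$; then replace $\tB$ by $\tB\times_k\mS_k$. The final value of $\tB$ is $\tV_0:=\tA\times_{k=1}^d\mS_k$. The \emph{approximate projection} and the \emph{partial projection} of $\tA$ are, respectively,
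\begin{equation}\label{eq:dir}
  \tilde\tV:=\tV_0+\sum_{k=1}^d\Pi_k^{\mS_k}\tA,\qquad
  \hat\tV:=\text{a tensor of largest norm among }\tV_0,\Pi_1\tA,\dots,\Pi_d\tA .
\end{equation}
These are the directions~\cite[(3.2) and (3.3)]{GPY}, written without bases.\footnote{Let $\tX=\tG\times_{k=1}^d\mU_k$ be a Tucker decomposition with orthonormal factors and a core of size $\ranktc(\tX)$. Then $\mX_{(k)}=\mU_k\mG_{(k)}\mK_k^\top$, where $\mK_k$ is the Kronecker product of the other factors, and $\mX_{(k)}^\dagger\mX_{(k)}^{}=\mK_k\mG_{(k)}^\dagger\mG_{(k)}^{}\mK_k^\top$. Comparing unfoldings gives $\Pi_k^{\mS}\tA=\tG\times_k\big((\mI-\mS)(\tA\times_{l\neq k}\mU_l^\top)_{(k)}\mG_{(k)}^\dagger\big)\times_{l\neq k}\mU_l$, the form used there.}
For every $s$, the tensor $\tX+s\tV_0$ equals $(\tX+s\tA)\times_{k=1}^d\mS_k$, and $\tX+s\Pi_k\tA$ is a mode-$k$ product of $\tX$ for $k=1,\dots,d$. Hence
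\begin{equation}\label{eq:feas}
  \tX+s\tV_0\in\Mr\qquad\text{and}\qquad\tX+s\hat\tV\in\Mr .
\end{equation}

\begin{lemma}\label{lem:slope}
Let $\tV$ be $\tilde\tV$ or $\hat\tV$, and let $N:=n_1\cdots n_d$. Then $\langle\tA,\tV\rangle>0$ unless $\tV=0$, and
\[
  \mu(\tX)\leq(N+d)\,\langle\tA,\tV\rangle .
\]
\end{lemma}
\begin{proof}
Each of $\tV_0$, $\Pi_k^{\mS_k}\tA$, and $\Pi_k\tA$ is the image of $\tA$ under a projector, so its inner product with $\tA$ is its squared norm. This gives the first claim. It also shows that $\langle\tA,\tV\rangle\geq\|\tV_0\|^2$, and that $\langle\tA,\tV\rangle\geq\|\Pi_k\tA\|^2$ for $k\in J$, where $\mS_k=\mP_k$. At each step in the construction of $\tV_0$, the range of $\mS_k$ contains a top left singular vector of $\mB_{(k)}$, so
\[
  \|\tB\times_k\mS_k\|^2\geq\sigma_1(\mB_{(k)})^2\geq\|\tB\|^2/n_k .
\]
Thus $\|\Pi_0\tA\|^2\leq N\|\tV_0\|^2$. Inserting these bounds in~\eqref{eq:mu} completes the proof.
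\end{proof}

\section{GRAP-R and retraction-free GRAP-R methods}\label{sec:methods}
We now recall the two methods of~\cite{GPY} and analyze them together.

\subsection{Algorithms}
Fix $\Delta,\bar s>0$, $\rho,a\in(0,1)$, and $\tX^{(0)}\in\Mr$. The \emph{direction} at a point of $\Mr$ is $\tilde\tV$ for GRAP-R and $\hat\tV$ for rfGRAP-R, computed by~\eqref{eq:dir} at that point. A method stops if the direction at $\tX^{(t)}$ is zero. Otherwise, it maps $\tX=\tX^{(t)}$ to $\tX^+=\tX^{(t+1)}$ in three steps.
\begin{enumerate}
  \item \emph{Rank decrease.} Form the candidates $\tZ=\HO_\vq(\tX)$ for all integer tuples $\vq$ with
  \begin{equation}\label{eq:index}
    \rank_\Delta\mX_{(k)}\leq q_k\leq\rank\mX_{(k)},\qquad k=1,\dots,d.
  \end{equation}
  For rfGRAP-R, use only those tuples that also satisfy $q_k\geq\rank\mX_{(k)}-1$ for all $k$.
  \item \emph{Line search.} For each candidate $\tZ$, with direction $\tV$, take the first $s$ among $\bar s,\rho\bar s,\rho^2\bar s,\dots$ that satisfies
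  \begin{equation}\label{eq:armijo}
    f(\tZ)-f(\HO_\vr(\tZ+s\tV))\geq as\,\langle-\nabla f(\tZ),\tV\rangle .
  \end{equation}
  \item \emph{Selection.} Among the resulting points $\HO_\vr(\tZ+s\tV)$, let $\tX^+$ minimize $f$.
\end{enumerate}
For rfGRAP-R, $\HO_\vr(\tZ+s\tV)=\tZ+s\tV$ by~\eqref{eq:feas} and Lemma~\ref{lem:ho}, so no retraction is computed.

\subsection{Backtracking line search}
We need only know that the stepsizes stay away from zero along suitable sequences.

\begin{lemma}\label{lem:armijo}
Let $\tZ_j\to\tX^*$ in $\Mr$, with directions $\tV_j$ such that $g_j:=\langle-\nabla f(\tZ_j),\tV_j\rangle\geq c>0$ for all $j\geq1$. For GRAP-R, assume also that $\ranktc(\tZ_j)=\ranktc(\tX^*)$. Then there is $s_0>0$ such that~\eqref{eq:armijo} holds at every $\tZ_j$ for all $s\in(0,s_0]$.
\end{lemma}
\begin{proof}
The directions are bounded, since $\|\tV_j\|\leq(d+1)\|\nabla f(\tZ_j)\|$. We claim that
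\begin{equation}\label{eq:retr}
  \HO_\vr(\tZ_j+s\tV_j)=\tZ_j+s\tV_j+O(s^2)\qquad\text{as }s\downarrow0,\text{ uniformly in }j.
\end{equation}
For rfGRAP-R the remainder is zero. For GRAP-R, use the notation of section~\ref{sec:mu} at $\tZ=\tZ_j$, so that $\tV_j=\tV_0+\sum_k\tZ\times_k\mC_k$ with $\mC_k:=(\mI-\mS_k)\mA_{(k)}^{}\mZ_{(k)}^\dagger$. The tensors $\tZ$ and $\tV_0$ are bounded in $j$, and so are the matrices $\mC_k$, by (M3). Expanding the product gives
\[
  \gamma(s):=(\tZ+s\tV_0)\times_{k=1}^d(\mI+s\mC_k)=\tZ_j+s\tV_j+O(s^2),
\]
uniformly in $j$. Moreover, $\gamma(s)\in\Mr$ by~\eqref{eq:feas}. Lemma~\ref{lem:ho} with $\tY=\gamma(s)$ now yields~\eqref{eq:retr}.

Since $\nabla f$ is uniformly continuous on bounded sets, \eqref{eq:retr} and the mean value theorem give
\[
  f(\tZ_j)-f(\HO_\vr(\tZ_j+s\tV_j))=sg_j+o(s),
\]
again uniformly in $j$. Choose $s_0$ so that the remainder is at most $(1-a)cs$ in absolute value for $s\leq s_0$.
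\end{proof}

In particular, every line search terminates. If $\tV=0$, the first trial is accepted. If $\tV\neq0$, then $\langle-\nabla f(\tZ),\tV\rangle>0$ by Lemma~\ref{lem:slope}, and Lemma~\ref{lem:armijo} applies to the constant sequence $(\tZ,\tV)$.

\subsection{Stationarity of accumulation points}
The next result is the sufficient decrease condition in sequential form.

\begin{proposition}\label{prop:decrease}
Let $\tX_j\to\tX^*$ in $\Mr$, where $\tX^*$ is not stationary. Then, for either method, $\limsup_jf(\tX_j^+)<f(\tX^*)$.
\end{proposition}
\begin{proof}
We discard finitely many indices $j$ whenever convenient. Let $\vr^*:=\ranktc(\tX^*)$, and define $\vq$, which may depend on $j$, by
\begin{equation}\label{eq:q}
  q_k:=r_k^*\quad\text{for GRAP-R},\qquad
  q_k:=\max\{r_k^*,\ \rank(\tX_j)_{(k)}-1\}\quad\text{for rfGRAP-R}.
\end{equation}
By (M1), $\rank_\Delta(\tX_j)_{(k)}\leq r_k^*\leq\rank(\tX_j)_{(k)}$, so $\tZ_j:=\HO_\vq(\tX_j)$ is a candidate at $\tX_j$. Since $\tX^*\in\Mq$, Lemma~\ref{lem:ho} gives $\|\tZ_j-\tX^*\|\leq2^d\|\tX_j-\tX^*\|\to0$. Using (M1) again, we obtain
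\[
  \vr^*\leq\ranktc(\tZ_j)\leq\vq\leq\vr .
\]
By~\eqref{eq:q}, $q_k<r_k$ whenever $r_k^*<r_k$. Hence $J(\tZ_j)=J(\tX^*)$, and for GRAP-R even $\ranktc(\tZ_j)=\vr^*$.

Proposition~\ref{prop:mu} now shows that $\mu(\tZ_j)\to\mu(\tX^*)>0$. By Lemma~\ref{lem:slope}, the directions $\tV_j$ at $\tZ_j$ satisfy $\langle-\nabla f(\tZ_j),\tV_j\rangle\geq c$ for some $c>0$. By Lemma~\ref{lem:armijo}, the stepsize accepted at $\tZ_j$ is at least $\min\{\bar s,\rho s_0\}$. The selection step and~\eqref{eq:armijo} therefore give
\[
  f(\tX_j^+)\leq f(\tZ_j)-ac\min\{\bar s,\rho s_0\},
\]
and the result follows from $f(\tZ_j)\to f(\tX^*)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be continuously differentiable, and let $\{\tX^{(t)}\}$ be generated by GRAP-R or rfGRAP-R. If the method stops, then its last iterate is stationary for~\eqref{eq:P}. If it does not stop, then every accumulation point is stationary, and one exists whenever the sublevel set $\{\tX\in\Mr:f(\tX)\leq f(\tX^{(0)})\}$ is compact.
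\end{theorem}
\begin{proof}
A point with zero direction is stationary by Lemma~\ref{lem:slope} and Proposition~\ref{prop:mu}(i). Suppose that the method does not stop. The tuple $\vq=\ranktc(\tX^{(t)})$ makes $\tX^{(t)}$ itself a candidate, so $f(\tX^{(t)})$ is nonincreasing. The iterates thus stay in the sublevel set, which gives the existence claim. If $\tX^{(t_j)}\to\tX^*$, then $\tX^*\in\Mr$, and monotonicity gives $f(\tX^{(t_j+1)})\geq f(\tX^*)$ for all $j$. By Proposition~\ref{prop:decrease}, $\tX^*$ is stationary.
\end{proof}

\begin{remark}
The initial stepsize $\bar s$ may vary with the candidate and the iteration. The proof is unchanged if $\bar s$ has a positive lower bound whenever the candidates range over a bounded set. This covers the choice $\bar s=\min\{1,1/\nu(\tZ)\}$ that appears in the estimates of~\cite[\S4]{GPY}, where $\nu(\tZ)\leq\|\nabla f(\tZ)\|$ is the norm of the projection of $-\nabla f(\tZ)$ onto the tangent cone.
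\end{remark}

Only two candidates entered the proof: the iterate itself and the one given by~\eqref{eq:q}. Both can be found by using a common threshold in all modes.

\begin{corollary}\label{cor:few}
Theorem~\ref{thm:main} remains true if the rank decrease uses only the tuples $\vq(\tau)$, $0\leq\tau\leq\Delta$, where $q_k(\tau):=\rank_\tau\mX_{(k)}$ for GRAP-R, and $q_k(\tau):=\max\{\rank_\tau\mX_{(k)},\rank\mX_{(k)}-1\}$ for rfGRAP-R. There are at most $1+\sum_kr_k$ and $d+1$ such tuples, respectively.
\end{corollary}
\begin{proof}
We have $\vq(0)=\ranktc(\tX)$. In Proposition~\ref{prop:decrease}, fix $\tau\in(0,\Delta]$ smaller than every nonzero singular value of the unfoldings of $\tX^*$. By (M1), $\rank_\tau(\tX_j)_{(k)}=r_k^*$ for large $j$, so $\vq(\tau)$ is the tuple~\eqref{eq:q}. Finally, $q_k(\tau)$ is nonincreasing in $\tau$, and it drops at most $r_k$ times for GRAP-R and at most once for rfGRAP-R.
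\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}
Both methods converge for the same reason: near any point, some candidate has the same full-rank modes as that point, and $\mu$ is continuous along such candidates. Tensors with both full-rank and rank-deficient modes need no separate treatment. GRAP-R matches the whole Tucker rank of the limit, but the proof uses this only to control the retraction in~\eqref{eq:retr}.

Gao, Peng, and Yuan~\cite[\S7]{GPY} ask for provable methods with less rank exploration. Corollary~\ref{cor:few} is a step in that direction, since the original lists contain up to $\prod_k(r_k+1)$ and $2^d$ tuples. We have not tested how the shorter lists affect practical performance.

\end{document}
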